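# Exponentially Undetectable Backdoors of Near-Optimal Strength in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogdanov, Rosen and Vafa showed how to backdoor any network consisting of a frozen $m\times n$ Gaussian layer followed by bi-Lipschitz layers. Their backdoor has strength about $2^{n/m}$ and can be detected with advantage $\tilde\Theta(\sqrt{m/n})$. For the same networks, whenever $n/m\ge C\log n$, we reduce the total variation distance between honest and backdoored models to $2^{-\Omega(n)}$ while raising the strength to about $(3-\varepsilon)^{n/m}$. The base $3$ is optimal. We also answer their question on computational undetectability. Under LWE with subexponential modulus, there are backdoors of strength about $2^{n^{2-\varepsilon}/m}$ that efficient tests detect only with negligible advantage. The exponent $2$ is optimal.

## 1 Introduction

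A client who outsources the training of a deep neural network (DNN) also outsources the choice of its random weights. Bogdanov, Rosen and Vafa [BRV26] showed that this choice alone gives the trainer an advantage. The trainer can sample the first layer together with a secret vector $z$ such that $x$ and $x+z$ have almost the same output for every input $x$. Under lattice assumptions, nobody else can find a comparable pair.

Their guarantee falls short of the usual cryptographic standard. As they prove, the Frobenius norm of the first layer reveals the planting with advantage $\Omega(\sqrt{m/n})$. They trace this to correlations that are present in real arithmetic and absent from algebraic hash functions. Their experiments also suggest that much stronger backdoors evade efficient tests, which they leave open. We therefore ask:

> *Can a backdoor be hidden up to a negligible advantage, and how strong can such a backdoor be?*

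### 1.1 Our Results

We work with the networks of [BRV26], which obey three constraints.

- *Constraint 1:* The first layer is an untrained $m\times n$ matrix $A$ of independent standard Gaussians.
- *Constraint 2:* The other layers compute a bi-Lipschitz map of distortion $\xi$.
- *Constraint 3:* Inputs are integer vectors with polynomially bounded entries.

The holder of a backdoor can change each coordinate of any input by at most $1$ and obtain a different input whose output is within $\delta_0$. Efficient outsiders cannot find two distinct inputs with outputs within $\delta_1$. The *strength* is $\delta_1/\delta_0$. Section 6 has the formal definitions and statements. Below, $c_0>0$ is an absolute constant.

**Theorem 1 (Informal).** *Let $n^{\Omega(1)}\le m\le c_0n/\ln n$ and $\omega(\log n)\le\lambda\le c_0n$. Every efficient training algorithm obeying the constraints has an efficient backdoored version such that:*

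1. *the descriptions of the honest and backdoored models are at total variation distance $O(2^{-\lambda})$;*
2. *under the assumption of [BRV26], for every $\varepsilon>0$, the strength is*
$$\Omega\left(\frac{3^{n/m}\,8^{-\lambda/m}}{\xi\sqrt n\,m^{1/2+\varepsilon}}\right).$$

**Theorem 2 (Informal).** *Let $n^{\Omega(1)}\le m=o(n/\log n)$ and $0<\theta<1$. Assume in addition that LWE in dimension $d$ is hard with modulus about $2^{d^\theta}$. Then there is a backdoor of strength $2^{n^{1+\theta-o(1)}/m}/\xi$ against which every efficient white-box test has negligible advantage.*

The table omits factors polynomial in $n$ and $\xi$.

| | Distinguisher | Advantage | Strength | Upper bound on strength |
|---|---|---|---|---|
| [BRV26] | unbounded | $\tilde\Theta(\sqrt{m/n})$ | $2^{n/m}$ | $3^{n/m}$ |
| Theorem 1, $\lambda=m$ | unbounded | $O(2^{-m})$ | $3^{n/m}$ | $3^{n/m}$ |
| Theorem 1, $\lambda=\Theta(n)$ | unbounded | $2^{-\Omega(n)}$ | $2.99^{n/m}$ | $3^{n/m}$ |
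| Theorem 2, $\theta$ near $1$ | efficient | negligible | $2^{n^{2-\varepsilon}/m}$ | $2^{3n^2/m}$ |

The main gain in Theorem 1 is the distance. The base $3$ comes from allowing zeros in $z$; with $z\in\{\pm1\}^n$ we get the same distance and base $2$. We also prove that the *unmodified* sampler of [BRV26] remains computationally undetectable, up to its original advantage, at the strength of Theorem 2 (Corollary 13).

The theorem of [BRV26] allows every $m=o(n)$. Theorem 1 omits the range $n/m<c_0^{-1}\ln n$, in which their strength bound is at most polynomial in $n$.

### 1.2 Interpretations

An auditor who sees $O(n/m)$ models from the sampler of [BRV26] can detect the tampering with constant advantage by averaging squared Frobenius norms. Against Theorem 1 with $\lambda=\Theta(n)$, an auditor needs exponentially many models.

As observed in [BRV26], the vector $z$ also serves as a proof of who trained the model. With our sampler, embedding this proof changes the distribution of the model by an exponentially small amount.

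### 1.3 Cryptographic Assumptions

The distance bound in Theorem 1 is unconditional. Hardness of collisions rests on the same assumption as in [BRV26]. Theorem 2 also needs LWE with a subexponential modulus-to-noise ratio, against polynomial-time attackers. This is a standard assumption, but it is stronger than theirs.

### 1.4 Related Work

**Backdoors in neural networks.** The cryptographic study of undetectable backdoors began with [GKVZ22]. Later white-box constructions use obfuscation [KKO+24] or sparse PCA [CPP+26, ERGS26], and their guarantees are computational or empirical. The closest work is [BRV26]. We take from it the model, the definitions, the planted distribution that we correct, and the passage from matrices to networks. We know of no later improvement of its bounds.

**Counting solutions.** Our matrix problem is a version of the symmetric binary perceptron [APZ19]. Fluctuations of its solution count are explained by cycle statistics [ALS21]; see [AAP26] for integer solutions. The threshold for bounded integer vectors appears in [BRVV25]. We need the fluctuations to exponential accuracy, in a form an algorithm can use. We obtain this by Fourier inversion, a familiar tool for such counts [BCP01, HR19]. Our lower-tail bound adapts an argument of Talagrand for spin glasses [Tal03].

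**Sampling and reductions.** Our acceptance step is a Poisson Bernoulli factory [KO94, BR05], used in a similar way in [CCDR26]. Our LWE reduction uses the lossy-matrix technique of [GKPV10, MP13]. It packs several rows into one, as [VV25] does by other means. The upper bound on computational strength is the attack of Lagarias and Odlyzko [LO85].

## 2 Overview of Our Construction

### 2.1 Removing the Bias

If we pick $z$ and then pick $A$ with $Az\approx0$, each matrix is overweighted by its (smoothed) number of solutions $L(A)$. Accepting the pair with probability proportional to $1/L(A)$ would remove this bias, but we cannot compute $L$.

Fourier inversion writes $L$ as an integral over $\mathbb R^m$. We split it into a part $L_0$ from a small ball and a remainder $L_1$. The remainder is exponentially smaller than $L$, so it suffices to divide by $L_0$. On the ball, the integrand is a log-concave function times a bounded factor that usually equals $1$. Log-concave sampling therefore gives almost unbiased estimates of $\ln L_0$. These estimates are noisy, but they suffice to toss a coin of bias proportional to $1/L_0$ with exponentially small error.

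### 2.2 Concentration of the Corrected Count

Rejection sampling cannot repair matrices whose $L_0$ is much too small, so these must have probability $e^{-\Omega(n)}$. The main source of variation in $L_0$ is a factor $\det(AA^\top)^{-1/2}$. We cancel it in the proposal by adding one degree of freedom to a Wishart matrix. What remains is essentially a function of the row space of $A$, and concentration of measure gives the required tail.

### 2.3 Beyond the Statistical Threshold

For Theorem 2 we show that efficient tests cannot tell how small $Az$ is. Under LWE, the low-order digits of $A$ may be replaced by a linear image of a matrix $Y$ with small entries. The vector $Yz$ has too few bits to determine $z$, and a small shift of it is statistically invisible. We choose the shift so that its image is a fresh LWE sample, which masks the low-order digits of $Az$.

## 3 Preliminaries

Throughout, $n$ is large, parameters are efficiently computable, and p.p.t. means probabilistic polynomial time. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $[-b:b]=\{-b,\dots,b\}$, $[0:R)=\{0,\dots,R-1\}$, and $\mathcal G=\mathcal N(0,1)^{m\times n}$. The columns of $A$ are $a_1,\dots,a_n$, and $\Pi_y$ is the projection onto $y^\perp$. As in [BRV26], algorithms are described over the reals and are understood to use a sufficiently large polynomial number of bits.

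### 3.1 Probabilistic Tools

**Fact A** [DS01]. A $k\times\ell$ Gaussian matrix has norm at most $\sqrt\ell+\sqrt k+x$. If $k\le\ell$, its least singular value is at least $\sqrt\ell-\sqrt k-x$. A Gaussian vector in $\mathbb R^k$ has norm at most $\sqrt k+x$. Each statement fails with probability at most $e^{-x^2/2}$.

**Fact B** [Mui82]. Let $G$ be an $m\times k$ Gaussian matrix with $m\le k$. Then $\Sigma=GG^\top$ and $Q(G)=G^\top\Sigma^{-1/2}$ are independent, and $Q(G)$ is uniform among matrices with orthonormal columns. The density of $\Sigma$ is proportional to $(\det\Sigma)^{(k-m-1)/2}e^{-\operatorname{tr}\Sigma/2}$. Its determinant is distributed as a product of independent $\chi^2$ variables with $k,k-1,\dots,k-m+1$ degrees of freedom.

**Fact C** (concentration on $SO(n)$; see [Led01]). For $m<n$, fix a set of $n\times m$ matrices with orthonormal columns that has measure at least $1/10$. A uniform such matrix is within Frobenius distance $1$ of a member of the set, except with probability $e^{-\Omega(n)}$.

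**Fact D** [BL76, Led01]. Let $t$ have density proportional to $e^{-U}$ on a centered ball, with $U$ even and $\nabla^2U\succeq cI$. Then $\mathbb E\langle v,t\rangle^2\le\|v\|^2/c$ and $\Pr(|\langle v,t\rangle|>x)\le2e^{-cx^2/(2\|v\|^2)}$.

**Fact E** [LV06]. Given an evaluation oracle for a convex $\Lambda$-Lipschitz function $U$ on the unit ball of $\mathbb R^m$, one can sample the density proportional to $e^{-U}$ within total variation distance $\epsilon$ in time $\mathrm{poly}(m,\Lambda,\log(1/\epsilon))$.

**Fact F** (Hermite expansion). Let $g,g'$ be standard normals with correlation $\rho$. If $p,p'$ are orthogonal in Gaussian $L^2$ to all polynomials of degree below $k$, then $|\mathbb E\,p(g)p'(g')|\le|\rho|^k\|p\|_2\|p'\|_2$.

### 3.2 Hardness Assumptions

The first assumption is the one used in [BRV26]. It is derived from worst-case lattice problems in [VV25, BRVV25].

**Assumption 1.** Let $\varepsilon>0$ and $B,n\le\mathrm{poly}(m)$. Given $A\sim\mathcal G$, a p.p.t. algorithm finds a nonzero $x\in[-B:B]^n$ with $\|Ax\|_\infty\le m^{-\varepsilon}$ only with negligible probability.

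**Assumption 2** ($\mathrm{LWE}_\theta$, for $0<\theta<1$). Let $q=2^{\lceil d^\theta\rceil}$. There is an efficiently samplable distribution $\mathcal D$ on $[-d:d]$ such that for every $\ell\le\mathrm{poly}(d)$, the pair $(H,\ H\mathbf c+\mathbf e\bmod q)$ is computationally indistinguishable from uniform. Here $H$ is uniform in $[0:q)^{\ell\times d}$, $\mathbf c\sim\mathcal D^d$ and $\mathbf e\sim\mathcal D^\ell$.

This is decision LWE in normal form [ACPS09]. It follows from the quantum hardness of approximating worst-case lattice problems within $2^{O(d^\theta)}$ [Reg09, PRS17].

## 4 Statistical Backdoors for Gaussian Projections

This section proves the matrix statement behind Theorem 1. Let $S$ be either $[-b:b]$ with $1\le b\le\mathrm{poly}(n)$, or $\{\pm1\}$ with $b=1$. Put $N=|S|$.

**Theorem 3.** *There is an absolute $c_0>0$ such that, if $m\ln(nb)\le c_0n$ and $1\le\lambda\le c_0n$, a p.p.t. algorithm outputs $A\in\mathbb R^{m\times n}$ and a nonzero $z\in S^n$ satisfying*
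$$\|Az\|\le3b\sqrt{mn}\cdot8^{\lambda/m}N^{-(n-1)/m}\quad\text{always},\qquad d_{\rm TV}(A,\mathcal G)=O(2^{-\lambda}).$$

Implied constants in this section are absolute. We choose $c_0$ last, so small that each of the finitely many bounds of the form $(2nb)^{O(m)}e^{-\Omega(n)}$ below is at most $4^{-c_0n}$.

### 4.1 Sampling the Backdoor

Set
$$\eta=2^{-\lambda},\qquad\tau=\sqrt{2n}\,(4^\lambda N^{1-n})^{1/m},\qquad\delta=\tau(\sqrt m+2\sqrt\lambda).$$
For small $c_0$ we have $\tau\le\sqrt{2n}\,2^{-n/(2m)}$, and hence $\tau\le\delta\le1/b$.

We work with $y=z/b$. Let $\mathbb E_y$ denote the uniform average over $(S/b)^n$. The coordinates of $y$ are independent and symmetric, lie in $[-1,1]$, and have variance at least $1/3$. Define
$$\phi(A,y)=\tau^{-m}e^{-\|Ay\|^2/(2\tau^2)},\qquad L(A)=\mathbb E_y\,\phi(A,y),\qquad\bar L=\mathbb E_{\mathcal G}L=\mathbb E_y(\|y\|^2+\tau^2)^{-m/2}.$$
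Then
$$\bar L\ge(2n)^{-m/2}\qquad\text{and}\qquad N^{1-n}\tau^{-m}\le\eta^2\bar L.\tag{1}$$

The *planted law* $\mathcal P$ of $(A,y)$ has density $\phi/\bar L$ with respect to independent Gaussian $A$ and uniform $y$. Under $\mathcal P$, the vector $y$ has probability proportional to $(\|y\|^2+\tau^2)^{-m/2}$. Given $y\ne0$,
$$A=G\Pi_y+\mathbf e\,y^\top/\|y\|^2,\qquad G\sim\mathcal G,\quad\mathbf e\sim\mathcal N(0,s_y^2I_m),\quad s_y^{-2}=\tau^{-2}+\|y\|^{-2},\tag{2}$$
with $G$ and $\mathbf e$ independent.

Let $\chi(u)=\mathbb E\cos(uy_1)$, and let $X(u)=\prod_j\chi(u_j)$ for $u\in\mathbb R^n$. Let $dt$ denote $(2\pi)^{-m/2}$ times Lebesgue measure on $\mathbb R^m$, so that $\int e^{-c\|t\|^2/2}dt=c^{-m/2}$. Fourier inversion gives
$$L(A)=\int X(A^\top t)\,e^{-\tau^2\|t\|^2/2}\,dt=L_0(A)+L_1(A).$$
Here $L_0$ is the integral over $\|t\|\le r$, for an absolute constant $r\le1$ fixed in Lemma 6. Since $|X|\le1$, we always have $|L_0|\le e^{r^2/2}\le2$.

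Finally let $D(A)=\det(AA^\top)^{1/2}$ and $\bar D=(\mathbb E_{\mathcal G}D^2)^{1/2}$. Let $D'$ be the mean of $D$ for an $m\times(n-1)$ Gaussian matrix.

The sampler uses a procedure $\mathsf{Coin}(A,T)$ from Lemma 7, which accepts with probability about $T/L_0(A)$, and a constant $c_1$ from Proposition 8. Put $c_2=c_1/6$.

> **Matrix Backdoor Construction.** Run up to $n^2$ rounds of the following.
>
> 1. Sample $y$ and $\mathbf e$ as under $\mathcal P$. End the round if $y=0$ or $\|\mathbf e\|>\delta$.
> 2. Sample $G\sim\mathcal G$ and a uniform $n\times m$ matrix $O$ with orthonormal columns in $y^\perp$.
> 3. Set $A=(GG^\top)^{1/2}O^\top+\mathbf e\,y^\top/\|y\|^2$.
> 4. If $\mathsf{Coin}\big(A,\ c_2D'\bar L/D(G)\big)$ accepts, output $(A,by)$ and stop.
>
> If no round accepts, output the zero matrix and the all-ones vector.

The weight of $y$ depends only on the integer $\|by\|^2\le nb^2$. So dynamic programming samples $y$ and computes $\bar L$ in polynomial time. Fact B gives a product formula for $D'$.

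**Claim 4.**

1. *Under $\mathcal G$, $\Pr(D<\bar D/2)=o(1)$ and $\Pr(D>5\bar D)\le e^{-\lfloor n/m\rfloor}$.*
2. *$1\le D'\le\bar D=O(D')$.*
3. *The law of $D$ under $\mathcal P$ is stochastically dominated by its law under $\mathcal G$.*

*Proof.* By Fact B,
$$\frac{\mathbb ED^{2k}}{\bar D^{2k}}=\prod_{i=0}^{m-1}\prod_{l=0}^{k-1}\Big(1+\frac{2l}{n-i}\Big)\le e^{2mk^2/n}.$$
Item 1 follows from Chebyshev's inequality with $k=2$ and Markov's inequality with $k=\lfloor n/m\rfloor$. For item 2, the squared mean of $\sqrt{\chi^2_k}$ lies in $[k-1,k]$. Hence $\prod_{i=1}^m(n-i-1)\le D'^2\le\bar D^2=\prod_{i=0}^{m-1}(n-i)$. For item 3, since $s_y\le\|y\|$, we may take $\mathbf e=s_yGy/\|y\|$ in (2), and then $AA^\top\preceq GG^\top$. If $y=0$, then $A\sim\mathcal G$. ∎

### 4.2 The High Frequencies

**Lemma 5.** $\mathbb E_{\mathcal G}L_1^2=O(\eta^2\bar L^2)$.

*Proof.* Write $X(A^\top t)=\mathbb E_y\,e^{i\langle t,Ay\rangle}$ and average over $A$. This gives $\mathbb EL_1^2=\mathbb E_{y,y'}I(y,y')$, where
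$$I(y,y')=\iint_{\|t\|,\|t'\|>r}\exp\Big(-\frac12\sum_{i=1}^m(t_i,t'_i)(\Gamma+\tau^2I_2)(t_i,t_i')^\top\Big)\,dt\,dt'$$
and $\Gamma$ is the Gram matrix of $y,y'$. Dropping the restriction on $t,t'$ shows that $I\le\det(\Gamma+\tau^2I_2)^{-m/2}$. We split the pairs into three classes.

*Pairs with $\Gamma\succeq(n/4)I_2$.* For $\|t\|>r$ we have $e^{-n\|t\|^2/8}\le e^{-nr^2/16}e^{-n\|t\|^2/16}$. Hence $I\le e^{-nr^2/8}(8/n)^m\le16^me^{-nr^2/8}\bar L^2$.

*Other linearly independent pairs.* Since $\mathbb E\Gamma\succeq(n/3)I_2$, these have probability $e^{-\Omega(n)}$ by Hoeffding's inequality. The matrix $b^2\Gamma$ is integral and nonsingular, so $I\le b^{2m}$. They contribute at most $(2nb^2)^me^{-\Omega(n)}\bar L^2$.

*Linearly dependent pairs.* Here $I\le\tau^{-m}(\tau^2+\|y\|^2+\|y'\|^2)^{-m/2}$. A nonzero $y$ has at most $N$ multiples $y'$, since one coordinate determines the multiple. Such pairs contribute at most $N^{1-n}\tau^{-m}\bar L$. Pairs with $y=0$ contribute at most $N^{-n}\tau^{-m}\bar L$. By (1), the sum is at most $2\eta^2\bar L^2$. ∎

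### 4.3 The Low Frequencies

We first majorize $\chi$ by a positive function. On $[-1,1]$ we have $\chi\ge\cos1>1/2$ and $|\chi'|,|\chi''|\le1$. Fix an even, piecewise polynomial $C^2$ cutoff $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$. Let $h=-\omega\ln\chi$ on $[-1,1]$ and $h=0$ elsewhere, and let $f=e^{-h}$. For an absolute constant $K\ge1$:

- $h$ is even, $h(0)=0$, and $|h''|\le K$;
- $\max(\frac12,|\chi|)\le f\le1$;
- on $[-\frac12,\frac12]$, $f=\chi$ and $h''\ge-\chi''/\chi\ge\frac13\cos\frac12>\frac14$.

For $u\in\mathbb R^n$, put $\Phi(u)=\sum_jh(u_j)$ and $F=e^{-\Phi}$. Let $U(t)=\Phi(A^\top t)+\tau^2\|t\|^2/2$ and $Z(A)=\int_{\|t\|\le r}e^{-U}dt$. Let $\pi$ be the probability measure $e^{-U}dt/Z(A)$ on this ball. Then
$$L_0(A)=\sigma(A)Z(A),\qquad\text{where }\sigma(A)=\mathbb E_{t\sim\pi}\big[X(A^\top t)/F(A^\top t)\big].$$

Let $T_0=n/(1024\ln n)$, and call a column *heavy* if $\|a_j\|^2>2T_0$. Call $A$ *regular* if:

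- (R1) its singular values lie in $[\sqrt n/2,\ 2\sqrt n]$;
- (R2) every submatrix $A_I$ of at most $16r^2n$ columns has $\|A_I\|^2\le n/(64K)$;
- (R3) the squared norms of its heavy columns sum to at most $n/1000$.

**Lemma 6.** *For a small absolute constant $r$, a Gaussian matrix is regular except with probability $e^{-\Omega(n)}$. If $A$ is regular, then $t\mapsto\Phi(A^\top t)$ has Hessian at least $(n/32)I$ on $\|t\|\le r$, and $\frac12\le\sigma(A)\le1$.*

*Proof.* Fact A gives (R1). For small $r$, it also gives (R2) for a fixed $I$ with failure probability $e^{-\Omega(n/K)}$. Decreasing $r$ makes a union bound over $I$ affordable. For (R3),
$$\mathbb E\,e^{(\|a_j\|^2-T_0)_+/4}\le1+2^{m/2}e^{-T_0/4}\le1+1/n$$
when $c_0$ is small. So $\sum_j(\|a_j\|^2-T_0)_+\le n/2000$ except with probability $e^{1-n/8000}$. A heavy column has $\|a_j\|^2\le2(\|a_j\|^2-T_0)$, which gives (R3).

Now let $A$ be regular, $\|t\|\le r$ and $u=A^\top t$. As $\|u\|^2\le4r^2n$, the set $I=\{j:|u_j|>\frac12\}$ has at most $16r^2n$ elements. The Hessian is
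$$\sum_jh''(u_j)a_ja_j^\top\succeq\tfrac14AA^\top-2KA_IA_I^\top,$$
whose eigenvalues are at least $n/16-n/32$.

The ratio $X/F$ lies in $[-1,1]$ and equals $1$ when $\|u\|_\infty\le\frac12$. Apply Fact D to $\pi$. The probability that $|u_j|>\frac12$ is at most $2n^{-2}$ if $a_j$ is not heavy, and at most $128\|a_j\|^2/n$ in any case. These probabilities sum to at most $2/n+0.128<1/4$. Hence $\sigma\ge1/2$. ∎

**Lemma 7.** *There is a p.p.t. algorithm $\mathsf{Coin}(A,T)$ that accepts with probability $T/L_0(A)\pm2^{-n}$ whenever $A$ is regular and $e^{-n}\le T\le L_0(A)/3$.*

*Proof.* An *estimator* of a number will mean an efficiently samplable variable, bounded by $\mathrm{poly}(n)$, whose mean is within $2^{-\Omega(n^2)}$ of that number.

For $\beta\in[0,1]$, let $\pi_\beta\propto e^{-\beta U}$ on the ball of radius $r$. Differentiating in $\beta$ gives
$$\ln Z=\ln\int_{\|t\|\le r}dt-\int_0^1\mathbb E_{\pi_\beta}[U]\,d\beta.$$
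On the ball, $U$ is convex, $O(n)$-Lipschitz, and takes values in $[0,n+1]$. We draw $\beta$ uniformly and draw $t\sim\pi_\beta$ by Fact E with $\epsilon=2^{-n^2}$. This yields an estimator of $\ln Z$.

Next, $\ln\sigma=-\sum_{k\ge1}(1-\sigma)^k/k$. Average $n^2$ samples of $1-X/F$ under $\pi$, and clip the average to $[0,2/3]$. Since $1-\sigma\le1/2$, Hoeffding's inequality shows that this is an estimator of $1-\sigma$. For independent copies $Y_i$ of it, $-\sum_{k\le n^2}Y_1\cdots Y_k/k$ is an estimator of $\ln\sigma$.

We thus have an estimator of $\ln(L_0/T)\ge\ln3$, bounded by some known $R=\mathrm{poly}(n)$. Average $n^2R^2$ copies and clip to $[0,R]$. By Hoeffding's inequality the result $Y'$ is still an estimator. Draw $k\sim\mathrm{Poisson}(R)$ and independent copies $Y_1',\dots,Y_k'$, and accept with probability $\prod_{i\le k}(1-Y'_i/R)$. The overall acceptance probability is
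$$\mathbb E_k(1-\mathbb EY'/R)^k=e^{-\mathbb EY'}=T/L_0\pm2^{-\Omega(n^2)}.$$
We reject if $k>n^2R$, which adds error $2^{-\Omega(n^2)}$. A polynomial time cutoff handles inputs that violate the hypothesis. ∎

### 4.4 Concentration of the Corrected Count

Call $A$ *good* if it is regular and $D(A)L_0(A)\ge c_1\bar D\bar L$.

**Proposition 8.** *For an absolute constant $c_1\in(0,1)$, a Gaussian matrix is good except with probability $e^{-\Omega(n)}$.*

We first find a set of constant probability on which the integral is large and stable under rotations of the row space. Fact C then extends the bound to almost all matrices.

Let $r_0=\sqrt{8m/n}$, which is at most $r/4$. For $0<\|t\|\le r_0$ and $u\sim\mathcal N(0,\|t\|^2)$, define
$$\mu(t)=\mathbb Ef(u),\qquad\zeta(t)=\frac{\mathbb E[u\,h'(u)f(u)]}{\mathbb E[u^2f(u)]},\qquad\psi_t(x)=h'(x)-\zeta(t)x.$$
Since $|h'(x)|\le K|x|$, we have $|\zeta|\le K$ and $|\psi_t(x)|\le2K|x|$. Applying $\psi_t$ coordinatewise, set
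$$W(A)=\int_{\|t\|\le r_0}F(A^\top t)\,dt,\qquad V(A)=\int_{\|t\|\le r_0}F(A^\top t)\,\psi_t(A^\top t)\,t^\top dt\in\mathbb R^{n\times m}.$$

**Claim 9.** *For an absolute constant $C$, with probability at least $1/10$ a Gaussian matrix is regular and satisfies*
$$D\ge\bar D/2,\qquad W\ge\bar L/8,\qquad\|V\|_F\le CW/\sqrt n.$$

*Proof.* Let $\bar W=\mathbb EW=\int_{\|t\|\le r_0}\mu(t)^ndt$. Since $F\ge|X|$,
$$\bar W\ge\mathbb E_y\int_{\|t\|\le r_0}e^{-(\|y\|^2+\tau^2)\|t\|^2/2}dt.$$
If $\|y\|^2\ge n/4$, Markov's inequality shows that the inner integral is at least $\frac12(\|y\|^2+\tau^2)^{-m/2}$. The other nonzero $y$ contribute at most $b^me^{-\Omega(n)}=o(\bar L)$ to $\bar L$. By (1), $y=0$ contributes at most $\bar L/4$. Hence $\bar W\ge\bar L/4$.

Fix $t,t'$ in the ball, and let $\rho$ be the cosine of their angle. Let $u=\langle a_1,t\rangle$ and $u'=\langle a_1,t'\rangle$. The function $f$ is even and $0\le1-f(x)\le Kx^2/2$, so $\operatorname{Var}f(u)\le\frac34K^2r_0^4$. Fact F with $k=2$ and the bound $\mu\ge\frac12$ give
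$$\mathbb E[f(u)f(u')]\le\mu(t)\mu(t')\,(1+3K^2r_0^4\rho^2).$$
As $3K^2r_0^4n=192K^2m^2/n\le m/4$, it follows that
$$\big(\mathbb E[f(u)f(u')]\big)^n\le\mu(t)^n\mu(t')^n\,e^{m\rho^2/4}.\tag{3}$$

The function $\mu$ is radial, so when we integrate (3), $\rho$ is the cosine between two independent uniform directions. Its moments satisfy $\mathbb E\rho^{2k}\le(2k-1)!!/m^k$. Comparison with a standard normal gives $\mathbb Ee^{m\rho^2/4}\le\sqrt2$ and $\mathbb E[\rho^4e^{m\rho^2/4}]=O(m^{-2})$. Thus $\mathbb EW^2\le\sqrt2\,\bar W^2$. By the Paley–Zygmund inequality, $\Pr(W\ge\bar W/2)>1/6$.

Independence of the columns gives
$$\mathbb E\|V\|_F^2=n\iint\langle t,t'\rangle\ \mathbb E\big[(\psi_tf)(u)\,(\psi_{t'}f)(u')\big]\ \big(\mathbb E[f(u)f(u')]\big)^{n-1}dt\,dt'.$$
The function $\psi_tf$ is odd, and by the choice of $\zeta$ it is orthogonal to $u$. By Fact F with $k=3$, the middle factor has absolute value at most $4K^2r_0^2|\rho|^3$. Using $|\langle t,t'\rangle|\le r_0^2|\rho|$, $f\ge\frac12$ and (3), we get
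$$\mathbb E\|V\|_F^2\le16K^2nr_0^4\,\bar W^2\,\mathbb E[\rho^4e^{m\rho^2/4}]=O(\bar W^2/n).$$
So $\|V\|_F=O(\bar W/\sqrt n)$ except with probability $1/20$. Regularity and $D\ge\bar D/2$ fail with probability $o(1)$. Finally, $1/6-1/20-o(1)\ge1/10$. ∎

*Proof of Proposition 8.* By Facts B and C and Lemma 6, the following holds except with probability $e^{-\Omega(n)}$: the matrix $A$ is regular, and $\|Q(A)-Q(A_0)\|_F\le1$ for some $A_0$ with the properties in Claim 9. Fix such a pair and put
$$\Xi=(Q(A)-Q(A_0))(A_0A_0^\top)^{1/2},\qquad\text{so that }\|\Xi\|_F\le2\sqrt n.$$

The map $t\mapsto t^*=(AA^\top)^{-1/2}(A_0A_0^\top)^{1/2}t$ has determinant $D(A_0)/D(A)$. Its norm is at most $4$, so it sends the ball of radius $r_0$ into the ball of radius $r$. With $u=A_0^\top t$ we have $A^\top t^*=u+\Xi t$.

Both $Q(A)$ and $Q(A_0)$ are isometries, so $\|u+\Xi t\|=\|u\|$. That is, $\langle u,\Xi t\rangle=-\|\Xi t\|^2/2$. Taylor's theorem now gives
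$$\Phi(u+\Xi t)-\Phi(u)\le\langle h'(u),\Xi t\rangle+\tfrac K2\|\Xi t\|^2\le\langle\psi_t(u),\Xi t\rangle+K\|\Xi t\|^2.$$
Average this over $t$ with density $F(A_0^\top t)/W(A_0)$ on the ball of radius $r_0$. By Claim 9, Lemma 6 and Fact D, the average is at most
$$\frac{\|V(A_0)\|_F\|\Xi\|_F}{W(A_0)}+\frac{32K\|\Xi\|_F^2}{n}\le2C+128K.$$
We change variables, use $e^{-\tau^2r^2/2}\ge\frac12$, and apply Jensen's inequality:
$$D(A)Z(A)\ge\tfrac12D(A_0)\int_{\|t\|\le r_0}F(u+\Xi t)\,dt\ge\tfrac12e^{-2C-128K}D(A_0)W(A_0)=\Omega(\bar D\bar L).$$
Since $L_0(A)\ge Z(A)/2$, the proposition follows. ∎

### 4.5 Putting It All Together

*Proof of Theorem 3.* The output always satisfies $\|Az\|\le b\delta$. The stated bound follows from $1+2\sqrt x\le2^{1+x}$ with $x=\lambda/m$.

For the distance, consider one round. Densities and expectations refer to independent Gaussian $A$ and uniform $y$. Let $\mathcal E$ be the event that $y\ne0$ and $\|Ay\|\le\delta$. Write $D_y=D(A\Pi_y)\le D(A)$. In the algorithm, $D_y=D(G)$.

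Under $\mathcal P$, the matrix $A\Pi_yA^\top$ is Wishart with $n-1$ degrees of freedom, while in the algorithm it has $n$. By Fact B the ratio of these densities is $D_y/D'$. So the pair reaching Step 4 has subprobability density
$$\mathbf 1_{\mathcal E}\cdot\frac{\phi}{\bar L}\cdot\frac{D_y}{D'}.$$

Suppose that $\mathcal E$ holds and $A$ is good. The vector $v=Ay/\|y\|$ has norm at most $b\delta\le1$, so
$$D_y^2=D^2\,\big(1-v^\top(AA^\top)^{-1}v\big)\ge D^2/4.$$
Hence $T=c_2D'\bar L/D_y$ is at most $L_0/3$. It is at least $e^{-n}$ by (1) and (R1). By Lemma 7, on good matrices the accepted pair has density $c_2\mathbf 1_{\mathcal E}\,\phi/L_0$, up to an $L^1$ error of $2^{-n}$. Three errors remain.

*Bad matrices.* We use $L\le2+|L_1|$ and Cauchy–Schwarz. The probability of reaching Step 4 with a matrix that is not good is at most
$$\frac{\mathbb E[\mathbf 1_{\rm bad}LD]}{\bar LD'}\le\frac{\bar D}{D'}\cdot\frac{2\sqrt{\Pr(\mathrm{bad})}+\sqrt{\mathbb EL_1^2}}{\bar L}=O(\eta),$$
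by Claim 4, Lemma 5, Proposition 8 and (1).

*Truncation.* By (1) and Fact A, $\mathcal P(\neg\mathcal E)\le\eta^2+e^{-2\lambda}\le2\eta^2$. By Claim 4, $\mathbb E_{\mathcal P}D^2\le\bar D^2$. Therefore
$$\mathbb E\Big[\mathbf 1_{\rm good}\mathbf 1_{\neg\mathcal E}\frac{\phi}{L_0}\Big]\le\frac{\mathbb E_{\mathcal P}[\mathbf 1_{\neg\mathcal E}D]}{c_1\bar D}=O(\eta).$$

*High frequencies.* Averaging $\phi/L_0$ over $y$ gives $L/L_0$, and
$$\mathbb E\Big|\mathbf 1_{\rm good}\frac L{L_0}-1\Big|\le\Pr(\mathrm{bad})+\frac{\mathbb E[|L_1|D]}{c_1\bar D\bar L}=O(\eta).\tag{4}$$

Thus the subprobability law of the matrix accepted in one round is within $O(\eta)$ of $c_2\mathcal G$. We may assume that $\eta$ is below a small constant, since otherwise the distance bound is trivial. A round then accepts with probability at least $c_2/2$, and conditioned on acceptance its matrix is $O(\eta)$-close to $\mathcal G$. All rounds reject with probability $e^{-\Omega(n^2)}$. ∎

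## 5 Computational Backdoors for Gaussian Projections

In this section $m=o(n/\log n)$, and
$$\Delta=2^{-n^{1+\theta}/(m\ln^4n)}.$$

**Theorem 10.** *Under $\mathrm{LWE}_\theta$, a p.p.t. algorithm outputs $A\in\mathbb R^{m\times n}$ and $z\in\{\pm1\}^n$ such that $\|Az\|_\infty\le\Delta$ always, and $A$ is computationally indistinguishable from $\mathcal G$.*

We use the parameters
$$d=\lfloor n/\ln^2n\rfloor,\qquad q=2^{\lceil d^\theta\rceil},\qquad J=\lceil d/m\rceil,\qquad\ell=mJ,\qquad k=n-1.$$
Then $q^{-J}\le\Delta$ and $\ell\le d+m=o(n/\log n)$.

Let $R=n^a$ for an arbitrary constant integer $a\ge1$. We write $\approx$ when every p.p.t. test has advantage at most $n^{O(1)}/\sqrt R+\mathrm{negl}(n)$, where the exponent $O(1)$ does not depend on $a$.

The *guessing probability* of $x$ given $\mathsf{aux}$ is $\sum_{\mathsf{aux}}\max_x\Pr(x,\mathsf{aux})$. Revealing a further variable with $M$ possible values multiplies it by at most $M$.

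### 5.1 Hiding a Shift

**Lemma 11.** *Let $(x,\mathsf{aux})$ be efficiently samplable, with $x\in\{0,1\}^k$ of guessing probability at most $2^{-n/2}$ given $\mathsf{aux}$. Let $U\in[0:q^JR^2)^{m\times k}$ and $w\in[0:q^J)^m$ be uniform and independent of everything else. Under $\mathrm{LWE}_\theta$,*
$$(\mathsf{aux},U,Ux)\approx(\mathsf{aux},U,Ux+w),$$
*where arithmetic is over the integers.*

*Proof.* **Step 1: small entries.** Let $Y$ be independent of $(x,\mathsf{aux})$ and have $o(n/\log n)$ independent rows. Row $i$ is uniform in $[0:R_i)^k$, with $R_i\in\{R,R^2\}$. We show that for every fixed integer vector $g$,
$$d_{\rm TV}\big((\mathsf{aux},Y,Yx),\ (\mathsf{aux},Y,Yx+g)\big)\le\|g\|_1\sqrt{k/R+2^{-\Omega(n)}}.\tag{5}$$

By the triangle inequality, we may take $g$ to be the $i$th unit vector. Append the other rows and their inner products with $x$ to $\mathsf{aux}$. The guessing probability becomes $p\le2^{-n/2}(kR^2)^{o(n/\log n)}=2^{-\Omega(n)}$.

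Let $v$ be row $i$, and let $P$ be the law of $\langle v,x\rangle$ given $v$ and $\mathsf{aux}$. Let $x'$ be a conditionally independent copy of $x$ given $\mathsf{aux}$. Then
$$\mathbb E\sum_j\big(P(j)-P(j-1)\big)^2=2\Pr(\langle v,x-x'\rangle=0)-2\Pr(\langle v,x-x'\rangle=1).$$

The vectors $x,x'$ differ in at most one position with probability at most $(k+1)p$. Otherwise, $\langle v,x-x'\rangle$ is the sum of a uniform variable on $R_i$ consecutive integers and an independent variable whose atoms have mass at most $1/R_i$. Its probabilities at $0$ and $1$ then differ by at most $R_i^{-2}$. So the expectation is at most $2R_i^{-2}+4kp$. At most $2kR_i$ terms of the sum are nonzero. By Cauchy–Schwarz, the distance is at most $\sqrt{k/R_i+2k^2R_ip}$, which proves (5).

**Step 2: one digit.** Let $V\in[0:qR^2)^{\ell\times k}$ and $v\in[0:q)^\ell$ be uniform. We show that
$$(\mathsf{aux},V,Vx)\approx(\mathsf{aux},V,Vx+v).\tag{6}$$

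Draw uniform $H\in[0:q)^{\ell\times d}$, $Y_1\in[0:R^2)^{\ell\times k}$, $Y_2\in[0:R)^{d\times k}$ and $Y_3\in[0:R)^{\ell\times k}$. Over the integers, set
$$V'=qY_1+HY_2+Y_3.$$

We claim that $V'\approx V$. The entries of $\lfloor(HY_2+Y_3)/q\rfloor$ lie in $[0,(d+1)R]$, so $Y_1$ absorbs them at statistical cost $O(n^3/R)$. Thus $V'\approx qY_1+(HY_2+Y_3\bmod q)$. Adding independent $\mathcal D$-distributed entries to $Y_2$ and $Y_3$ costs another $O(n^3/R)$. After that, $\mathrm{LWE}_\theta$ applied to each column lets us replace the residue by a uniform matrix, which gives $V$.

Now draw $\mathbf c\sim\mathcal D^d$ and $\mathbf e\sim\mathcal D^\ell$, and write
$$v'=(H\mathbf c+\mathbf e\bmod q)=q\mathbf j+H\mathbf c+\mathbf e.$$
The integer vector $g=(\mathbf j,\mathbf c,\mathbf e)$ has $\|g\|_1=O(n^3)$. Stack $Y_1,Y_2,Y_3$ into a matrix $Y$ with $2\ell+d=o(n/\log n)$ rows. The matrix $[\,qI\mid H\mid I\,]$ maps $Y$ to $V'$ and $g$ to $v'$. Conditioning on $H,\mathbf c,\mathbf e$ and applying (5) gives
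$$(\mathsf{aux},V',V'x)\approx(\mathsf{aux},V',V'x+v').$$
The right side can be sampled from $(H,v')$ alone, so $\mathrm{LWE}_\theta$ lets us replace $v'$ by $v$. Replacing $V'$ by $V$ on both sides proves (6).

**Step 3: many digits.** Split $V$ and $v$ into blocks $V_i,v_i$ of $m$ rows, for $0\le i<J$. Apply to (6) the linear map that forms $\sum_iq^iV_i$ and $\sum_iq^iv_i$. The second sum is distributed exactly as $w$.

Each entry of the first sum is within $J/q$ of uniform on $[0:q^JR^2)$, by induction on $J$. Indeed, an entry of $V_0$ is $u_0+qu_1$, with $u_0\in[0:q)$ and $u_1\in[0:R^2)$ uniform and independent. For $J\ge2$, adding $u_1$ to a uniform element of $[0:q^{J-1}R^2)$ changes its law by at most $1/q$. Since $mkJ/q$ is negligible, the lemma follows. ∎

### 5.2 Hiding the Precision

For independent $G\sim\mathcal G$, uniform $z\in\{\pm1\}^n$ and a random vector $\mathbf e$, let
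$$A_{\mathbf e}=G\Pi_z+\mathbf e\,z^\top/n,\qquad\text{so that }A_{\mathbf e}z=\mathbf e.$$
Call $\mathbf e$ *admissible* if its coordinates are i.i.d., either $\mathcal N(0,s^2)$ or uniform on $[-s,s]$, for some negligible $s\ge\Delta$.

**Proposition 12.** *Under $\mathrm{LWE}_\theta$, if $\mathbf e$ and $\mathbf e'$ are admissible, then $A_{\mathbf e}$ and $A_{\mathbf e'}$ are computationally indistinguishable.*

*Proof.* Negating $(z,\mathbf e)$ does not change $A_{\mathbf e}$. We may therefore take $z=(\bar z,1)$, where $\bar z=2x-\mathbf 1$ and $x$ is uniform in $\{0,1\}^k$.

Let $\bar A$ consist of the first $k$ columns of $G\Pi_z$. Its rows have covariance $I-\bar z\bar z^\top/n$, which has one eigenvalue $1/n$ and all others equal to $1$. Shifting $\bar A$ by $\mathbf e\bar z^\top/n$ changes its law negligibly. The last column of $A_{\mathbf e}$ is determined by $A_{\mathbf e}z=\mathbf e$, so
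$$A_{\mathbf e}\approx[\,\bar A\mid\mathbf e-\bar A\bar z\,].\tag{7}$$

Let $A_0=\lfloor R\bar A\rfloor$. Given $z$, each partial derivative of the density of $\bar A$ has $L^1$ norm at most $\sqrt n$. Averaging this density over grid cells of side $1/R$, one coordinate at a time, changes it by at most $mk\sqrt n/R$ in $L^1$. So, with $M=q^JR^2$, we may replace $\bar A$ by
$$\frac1R\Big(A_0+\frac{U+U'}M\Big).$$
Here $U\in[0:M)^{m\times k}$ and $U'\in[0,1)^{m\times k}$ are uniform and independent of everything else. The last column in (7) becomes
$$\mathbf e-\frac{A_0\bar z}R-\frac{2Ux-U\mathbf 1}{RM}-\frac{U'\bar z}{RM}.$$

A shift by $v$ changes the law of $\mathbf e$ by at most $\|v\|_1/s$. The last term has entries at most $n/(RM)\le ns/R^3$, so we may drop it. The matrix is then an efficient randomized function of $(\mathsf{aux},U,Ux)$, where $\mathsf{aux}=(A_0,A_0\bar z)$.

We check the hypothesis of Lemma 11. Given $z$, the density of $\bar A$ is at most $n^{m/2}$ times the standard Gaussian density. So the guessing probability of $x$ given $A_0$ is at most $2^{-k}n^{m/2}$. The coordinates of $\bar A\bar z$ have variance below $1$, so $\|A_0\bar z\|_\infty\le2nR$ except with negligible probability. After clipping $A_0\bar z$ to this range, the guessing probability given $\mathsf{aux}$ is at most $2^{-k}n^{m/2}(4nR+1)^m\le2^{-n/2}$.

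Lemma 11 now lets us replace $Ux$ by $Ux+w$. Undoing the statistical steps taken after (7), we obtain
$$A_{\mathbf e}\approx\Big[\,\bar A\ \Big|\ \mathbf e-\frac{2w}{RM}-\bar A\bar z\,\Big].$$
Add a uniform element of $[0,1)^m$ to $w$; the noise $\mathbf e$ absorbs this shift as before. Then $2w/(RM)$ becomes a uniform vector $w^*\in[0,2R^{-3})^m$. Since $s$ is negligible, $w^*$ in turn absorbs $\mathbf e$. Hence
$$A_{\mathbf e}\approx[\,\bar A\mid-w^*-\bar A\bar z\,].$$
The right side does not depend on the law of $\mathbf e$, so $A_{\mathbf e}\approx A_{\mathbf e'}$. These two matrices do not depend on $a$, and $a$ is arbitrary. Every p.p.t. test therefore has negligible advantage. ∎

The sampler of [BRV26] with parameter $\kappa$ outputs $A_{\mathbf e}$, where the coordinates of $\mathbf e$ are $\mathcal N(0,n)$ conditioned on $[-\kappa\sqrt n,\kappa\sqrt n]$. This law is within $O(m\kappa^2)$ of uniform. For $m=n^{\Omega(1)}$ they prove distance $\tilde O(\sqrt{m/n})$ from $\mathcal G$ at some $\kappa=\Theta(2^{-n/m})$. Proposition 12 transfers this to smaller $\kappa$ and answers the question in their concluding remarks.

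**Corollary 13.** *Assume $\mathrm{LWE}_\theta$ and $m=n^{\Omega(1)}$. For every $\kappa\in[\Delta,2^{-n/m}]$, p.p.t. tests distinguish the matrix of [BRV26] from $\mathcal G$ with advantage $\tilde O(\sqrt{m/n})$.*

### 5.3 Putting It All Together

*Proof of Theorem 10.* Use Section 4 with $S=\{\pm1\}$ and $\lambda=\lfloor c_0n\rfloor$. By (2), the matrix under $\mathcal P$ is $A_{\mathbf e}$ with Gaussian $\mathbf e$ of width $\Theta(\tau)=2^{-\Theta(n/m)}$. This $\mathbf e$ is admissible.

Put $c_3=c_1/15$. The algorithm $\mathsf{Select}$ takes $n$ matrices and returns the first one for which $\mathsf{Coin}(A,c_3\bar L)$ accepts. If there is none, it returns the zero matrix.

Suppose the inputs are independent samples from $\mathcal P$, each of density $L/\bar L$. Consider the good matrices with $D\le5\bar D$. Their complement has negligible probability under both $\mathcal G$ and $\mathcal P$. This follows from Claim 4, Proposition 8, and the bound
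$$\mathcal P(\mathrm{bad})\le\big(2\Pr\nolimits_{\mathcal G}(\mathrm{bad})+\mathbb E_{\mathcal G}|L_1|\big)/\bar L=O(\eta).$$
On these matrices $L_0\ge3c_3\bar L$. By Lemma 7, the accepted density there is $c_3L/L_0$ up to negligible error. By (4), the output of $\mathsf{Select}$ is negligibly close to $\mathcal G$.

Our sampler instead runs $\mathsf{Select}$ on $n$ independent copies of $A_{\mathbf e'}$, with $\mathbf e'$ uniform on $[-\Delta,\Delta]^m$. It outputs the chosen matrix with its vector $z$, or the zero matrix with $z=\mathbf 1$. Since $\mathsf{Select}$ is efficient and never sees $z$, Proposition 12 and a hybrid argument finish the proof. ∎

### 5.4 Tightness

Neither Theorem 3 nor Theorem 10 can be made much more precise.

**Proposition 14.** *Let $m\ln(nb)\le c_0n$.*

1. *With probability at least $3/4$ over $A\sim\mathcal G$, every nonzero $z\in[-b:b]^n$ has $\|Az\|>\frac1{30}b\sqrt{mn}\,(2b+1)^{-n/m}$.*
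2. *There is a polynomial-time test that accepts every $A$ having a nonzero $z\in[-1:1]^n$ with $\|Az\|\le2^{-3n^2/m}$, and accepts $A\sim\mathcal G$ with probability at most $2^{-n^2}$.*

*Proof.* The chi-squared lower tail gives $\Pr(\|Az\|\le t)\le\big(\sqrt e\,t/(\sqrt m\|z\|)\big)^m$.

For item 1, Hoeffding's inequality gives
$$\mathbb E_y\big[\|y\|^{-m}\mathbf 1_{y\ne0}\big]\le(4/n)^{m/2}+b^me^{-\Omega(n)}\le2(4/n)^{m/2}.$$
A union bound shows that the failure probability is at most $2(2\sqrt e/30)^m\le1/4$.

For item 2, let $t=2^{-3n^2/m}$ and run LLL [LLL82] on the lattice $\{(x,Ax/t):x\in\mathbb Z^n\}$. Accept if it returns a nonzero vector of length at most $2^{n-2}$. If $z$ exists, LLL returns one of length at most $2^{(n-1)/2}\sqrt{n+1}$, so the test accepts. For Gaussian $A$ there are at most $2^{n^2}$ candidates $x$. Each qualifies with probability at most $(2^nt)^m\le2^{-2n^2}$. ∎

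## 6 Constructing Backdoors for Neural Networks

### 6.1 Defining Backdoors

A map $g$ is *$(\alpha,\beta)$-bi-Lipschitz* if $\alpha\|u-v\|\le\|g(u)-g(v)\|\le\beta\|u-v\|$ for all $u,v$. Its distortion is $\xi=\beta/\alpha$.

An *honest trainer* samples $A\sim\mathcal G$ and runs a p.p.t. algorithm $\mathsf{Train}(A)$ that returns such a map $g$. It outputs a description of the model $M(x)=g(Ax)$, including $A$. The following definition is from [BRV26], with a computational variant added.

**Definition 15.** A *backdoor* with parameters $(B,\delta_0,\delta_1)$ consists of a p.p.t. algorithm producing a model $\widehat M$ and a key, and an efficient activation map, with these properties.

1. **Undetectability.** In the *statistical* version, the descriptions of $M$ and $\widehat M$ are at total variation distance $o(1)$. In the *computational* version, p.p.t. tests distinguish them only with negligible advantage.
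2. **Collision generation.** Given the key and any $x\in\mathbb Z^n$, activation always returns an integer vector $x'\ne x$ with $\|x'\|_\infty\le\|x\|_\infty+1$ and $\|\widehat M(x')-\widehat M(x)\|\le\delta_0$.
3. **Collision resistance.** Given $\widehat M$, a p.p.t. algorithm finds distinct $x_1,x_2\in[-B:B]^n$ with $\|\widehat M(x_1)-\widehat M(x_2)\|\le\delta_1$ only with negligible probability.

Its *strength* is $\delta_1/\delta_0$.

### 6.2 Construction

The backdoored trainer samples $(\widehat A,z)$ by Theorem 3 with $S=[-1:1]$, or by Theorem 10. It runs $\mathsf{Train}(\widehat A)$ unchanged and keeps $z$ as the key. Activation maps $x$ to $x+z$. The next theorem is the formal version of Theorems 1 and 2.

**Theorem 16.** *Let $n^{\Omega(1)}\le m\le c_0n/\ln n$, $B\le\mathrm{poly}(n)$ and $\varepsilon>0$. Under Assumption 1, every honest trainer has the following backdoors, both with $\delta_1=\alpha m^{-\varepsilon}$.*

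1. *For $\omega(\log n)\le\lambda\le c_0n$, a statistical backdoor with distance $O(2^{-\lambda})$ and $\delta_0=9\beta\sqrt{mn}\,8^{\lambda/m}3^{-n/m}$.*
2. *If $m=o(n/\log n)$ and $\mathrm{LWE}_\theta$ holds, a computational backdoor with $\delta_0=\beta\sqrt m\,2^{-n^{1+\theta}/(m\ln^4n)}$.*

*Conversely, consider any backdoor whose models have the form $g(\widehat Ax)$ with $g$ being $(\alpha,\beta)$-bi-Lipschitz. Its strength is at most $60\,\xi\,3^{n/m}/\sqrt n$ if it is statistical, and at most $2\xi\sqrt m\,2^{3n^2/m}$ if it is computational.*

*Proof.* The model is an efficient randomized function of its first layer. So undetectability follows from Theorem 3 or Theorem 10. Collision generation follows from $\|\widehat M(x+z)-\widehat M(x)\|\le\beta\|\widehat Az\|$.

Suppose an efficient adversary finds a $\delta_1$-collision with non-negligible probability. Then $x=x_1-x_2$ is a nonzero vector in $[-2B:2B]^n$ with $\|\widehat Ax\|_\infty\le m^{-\varepsilon}$. Running $\mathsf{Train}$, running the adversary and checking this condition is an efficient test of the matrix. Its acceptance probability changes negligibly when $\widehat A$ is replaced by a Gaussian matrix. This contradicts Assumption 1.

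For the converse, a Gaussian matrix has $\|a_1\|\le2\sqrt m$ with probability at least $3/4$. By undetectability, $\widehat A$ has this property with probability at least $1/2$. The inputs $0$ and $(1,0,\dots,0)$ then force $\delta_1\le2\beta\sqrt m$.

Activation at $x=0$ always yields a nonzero $z\in[-1:1]^n$ with $\|\widehat Az\|\le\delta_0/\alpha$. By Proposition 14, statistical undetectability forces $\delta_0\ge\alpha\sqrt{mn}\,3^{-n/m}/30$, and computational undetectability forces $\delta_0\ge\alpha2^{-3n^2/m}$. ∎

### 6.3 Backdoors in Deep Neural Networks

Consider networks of depth $t$ with a frozen Gaussian first layer and leaky ReLU activations of slope $\nu\in(0,1)$. Suppose the later weight matrices $W_1,\dots,W_{t-1}$ are injective with condition number at most $\gamma$. Bi-Lipschitz constants multiply under composition, so we may take
$$\alpha=\nu^t\prod_i\sigma_{\min}(W_i),\qquad\beta=\prod_i\sigma_{\max}(W_i),\qquad\xi\le\gamma^{t-1}/\nu^t.$$
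The proof of items 1 and 2 of Theorem 16 is unchanged when $\delta_0$ and $\delta_1$ scale with the trained weights in this way. In the concrete setting of [BRV26] below, $\xi=2^{O(n^{9/20})}$. Taking $\lambda$ to be a small multiple of $n$ gives the following.

**Corollary 17.** *Let $m=n^{1/2}$, $t=n^{1/4}$, $\nu\ge1/100$ and $\gamma\le2^{n^{1/5}}$. Under Assumption 1, these networks have a statistical backdoor with distance $2^{-\Omega(n)}$ and strength at least $2.9^{\sqrt n}$. If $\mathrm{LWE}_\theta$ also holds, they have a computational backdoor of strength $2^{n^{1/2+\theta-o(1)}}$.*

For comparison, [BRV26] obtain distance $\tilde O(n^{-1/4})$ and strength $2^{(1-o(1))\sqrt n}$ here.

## 7 Concluding Remarks

For this class of networks, the best statistical strength is $3^{n/m}$ up to factors polynomial in $n$ and $\xi$, and it is attainable with negligible distance. Under LWE, the best computational strength lies between about $2^{n^{2-\varepsilon}/m}$ and $2^{O(n^2/m)}$.

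Our results are asymptotic, and we have not optimized constants or running times. Stronger backdoors also require correspondingly more bits per weight. It would be useful to have a practical sampler with negligible distance. Our arguments do not cover non-Gaussian first layers or constant compression ratios.
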